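# Minimum Bit Error Probability of Peak-Limited BPSK Precoding in Gaussian Massive MIMO, up to a Sharp Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the bit error probability of the regularized least squares (RLS) precoder with limited peak-to-average power ratio (PAPR) can be lowered under the same power limits. We consider uncoded BPSK with sign detection over a real i.i.d. Gaussian downlink, where the numbers of users and antennas grow at a fixed ratio $\delta$. We derive a lower bound $\epsilon^\star$, given by a scalar problem, that holds for all precoders. Whenever $\epsilon^\star$ is below an absolute constant, a message-passing precoder attains it up to $O((\epsilon^\star)^2\log^{3/2}(1/\epsilon^\star))$, uniformly in the load, the noise and the power limits. Using the recent Parisi formula for the spherical perceptron, we show that no uniform remainder of smaller order is possible. As the noise level $\sigma$ vanishes, the minimum error probability decays exponentially in $1/\sigma^2$ for $\delta<2$, with a strictly better exponent than the best-tuned RLS precoder. It decays linearly in $\sigma$ for $\delta=2$ and has a floor for $\delta>2$. The RLS precoder has a floor for every $\delta>1$.

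## I. Introduction

Massive multiple-input multiple-output (MIMO) base stations need one power amplifier per radio frequency chain. Inexpensive amplifiers require the peak power of each antenna to stay close to its average. One way to enforce this is to solve a regularized least squares problem over a box [2].

Ma, Kammoun, Alrashdi, Ballal, Al-Naffouri and Alouini [1] computed the limiting bit error probability of this limited PAPR-RLS precoder. They observed that it is smallest at a transmit power strictly below the peak. Their analysis leaves open how much is lost by using least squares, and whether the power back-off is peculiar to that choice. Both questions concern the minimum of the error probability over all admissible signals, which is a non-convex problem.

### A. Contributions and related works

**Performance limits of non-linear precoders.** In the model of [1], we find this minimum with a relative error that vanishes with the error probability, uniformly in all system parameters. We also determine the worst-case order of the remainder.

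Earlier rigorous analyses treat particular precoders based on least squares [1], [3], [4]. The converse in [2] concerns distortion with finite transmit alphabets. Constructive-interference and minimum-error designs [5], [6] are known to improve on least squares, but we know of no matching converse for them.

**Non-convex Gaussian optimization.** Our lower bound adapts to the box a known use of Gordon's inequality [7] on the sphere [8], [9]. The main work lies in the other direction.

Vilucchio et al. [10] match Gordon's bound by approximate message passing (AMP) when the proximal map is Lipschitz and a stability condition holds. In our regime the proximal map always jumps, because it pays to abandon some users. Such problems have infinite-dimensional variational descriptions, both for the free energy on the sphere [11] and for classes of algorithms [12], [13]. We obtain an explicit answer by freezing the set of abandoned users partway through the iteration. The first-order condition for the optimal transmit power then gives almost exactly the contraction that we need. Tracking the correlations between iterates is an idea of Bolthausen [14].

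**Perceptrons above capacity.** Without noise, our problem is that of Gardner and Derrida [15], and the threshold $\delta=2$ is Cover's [16]. Replica calculations predict that the formula of [15] is inexact above this threshold [17]. We prove that it is asymptotically exact as $\delta\downarrow2$, and we find the order of its error. To our knowledge, both statements are new.

### B. Paper organization

Section II describes the model, Section III states the results, and Section IV concludes. The proofs occupy Sections V–VIII.

### C. Notations

The letters $G,G',G''$ denote standard normal variables, with density $\varphi$ and tail function $Q$. We write $x_\pm=\max(\pm x,0)$ and $i\wedge j=\min(i,j)$. The abbreviation w.p.a.1 means with probability approaching one as $n\to\infty$. Scalar functions act on vectors entrywise. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Finally,
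$$\mathcal R(\epsilon):=\epsilon^2\log^{3/2}(1/\epsilon).$$

## II. System model and problem formulation

A base station with $n$ antennas sends uniform symbols $\mathbf s\in\{\pm1\}^m$ to $m$ users. They receive $\mathbf y=\mathbf H\mathbf x+\mathbf z$, where $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I)$ and $\sigma>0$. User $k$ decides $\operatorname{sign}(y_k)$.

**Assumption 1.** We have $m=\lfloor\delta n\rfloor$ and $n\to\infty$, with $\delta>0$ fixed.

**Assumption 2.** The entries of $\mathbf H$ are i.i.d. $\mathcal N(0,1/n)$, and $\mathbf H,\mathbf s,\mathbf z$ are independent.

**Precoders:** Fix $0<\mathcal E\le P<\infty$. A precoder is any map, possibly randomized, from $(\mathbf H,\mathbf s)$ to a vector $\mathbf x$ satisfying
$$\max_i x_i^2\le P,\qquad P_b:=\|\mathbf x\|^2/n\le\mathcal E .$$
For $\mathcal E=P$, an example is the RLS precoder. It minimizes $\|\mathbf H\mathbf x-\sqrt\rho\,\mathbf s\|^2+\lambda\|\mathbf x\|^2$ over $[-\sqrt P,\sqrt P]^n$.

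**Bit error probability:** Let $\mathbf A=\operatorname{diag}(\mathbf s)\mathbf H$, which has the law of $\mathbf H$, and let $\ell(y)=Q(y/\sigma)$. The bit error probability is
$$P_e=\mathbb E\,B(\mathbf x),\qquad B(\mathbf x):=\frac1m\sum_{k=1}^m\ell([\mathbf A\mathbf x]_k).$$
We denote by $P_e^{\min}$ any limit point, as $n\to\infty$, of the least $P_e$ over all precoders. Limits in $\sigma$ or $\delta$ are taken after the limit in $n$.

## III. Main results

### A. Characterization of the minimum bit error probability

For $0\le r\le\sqrt P$, define
$$w(r)=\max\{\mathbb E[GX]:\ |X|\le\sqrt P,\ \mathbb EX^2\le r^2\}.$$
For $0<r<\sqrt P$, Lagrange duality shows that the maximizer is $\theta(G)$. Here $\theta(g)$ is $g/\alpha$ clipped to $[-\sqrt P,\sqrt P]$, and $\alpha$ is fixed by $\mathbb E\theta(G)^2=r^2$.

Let $p(r)=\mathbb P[|G|<\alpha\sqrt P]$ and $p(\sqrt P)=0$. Integration by parts and the envelope theorem give
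$$w=\mathbb E\theta'(G)=p/\alpha,\qquad \mathbb E\theta'(G)^2=w^2/p,\qquad w'=\alpha r,\qquad (w^2)'=2rp. \tag{1}$$
The last identity extends to the left derivative at $\sqrt P$. Since $(\alpha r)^2=\mathbb E\min(G^2,\alpha^2P)$, the function $w$ is strictly concave, $w(r)\le r$, and $w(r)/r\to1$ as $r\to0$.

Our scalar problem is
$$\Pi(r)=\inf\Big\{\mathbb E\,\ell(rG+U):\ \mathbb EU^2\le\frac{w(r)^2}{\delta}\Big\},\qquad \epsilon^\star=\min_{0\le r\le\sqrt{\mathcal E}}\Pi(r), \tag{2}$$
where $U$ ranges over all random variables coupled with $G$. In words, power $r^2$ creates an interference $rG$ and buys a correction $U$ of limited energy.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, for every $\zeta>0$, w.p.a.1,*
$$B(\mathbf x)\ge\Pi(\|\mathbf x\|/\sqrt n)-\zeta\quad\text{for all }\mathbf x\in[-\sqrt P,\sqrt P]^n.$$
*In particular, $P_e^{\min}\ge\epsilon^\star$.*

*Proof.* See Section V-C.

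**Theorem 2 (A matching precoder).** *There are absolute constants $C,\epsilon_0>0$ with the following property. Under Assumptions 1 and 2, for all $\delta,\sigma,P,\mathcal E$ with $\epsilon^\star\le\epsilon_0$, some precoder satisfies*
$$\limsup_{n\to\infty}P_e\le\epsilon^\star+C\min\Big\{\mathcal R(\epsilon^\star),\ \exp\Big(-\frac{\sigma^2}{16\,\mathcal E\,\epsilon^\star}\Big)\Big\}.$$
*It uses entrywise operations, one rescaling, and a number of products by $\mathbf H$ and $\mathbf H^T$ that depends on the parameters but not on $n$.*

*Proof.* See Section V-D.

We have not tried to optimize the constants or the number of products. The order $\mathcal R$, however, is optimal.

**Theorem 3 (Sharpness of the remainder).** *Let Assumptions 1 and 2 hold with $\delta>2$. Define $u_\delta$ by $\delta\int_0^{u_\delta}g^2\varphi(g)\,dg=1$, and set $\epsilon_\delta=Q(u_\delta)$.*

*(i) For all $P$ and $\mathcal E$, we have $\epsilon^\star\ge\epsilon_\delta$, and $\epsilon^\star\to\epsilon_\delta$ as $\sigma\to0$.*

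*(ii) There are absolute constants $c>0$ and $\delta_0>2$ such that, for $2<\delta<\delta_0$ and all $\sigma,P,\mathcal E$,*
$$P_e^{\min}\ge\epsilon_\delta+c\,\mathcal R(\epsilon_\delta).$$

*Proof.* See Section V-E.

Thus, as $\delta\downarrow2$, the error floor of the best precoder is $\epsilon_\delta+\Theta(\mathcal R(\epsilon_\delta))$. The number $\epsilon_\delta$ is the Gardner–Derrida value, and
$$\epsilon_\delta\sim\frac{\delta-2}{8\log(1/(\delta-2))}.$$

### B. Limiting cases

For $\delta<2$, let $\kappa_\star$ be the largest $\kappa$ such that
$$\delta\,\mathbb E(\kappa-rG)_+^2\le w(r)^2 \tag{3}$$
for some $r\in[0,\sqrt{\mathcal E}]$. This is the margin formula of the box-constrained perceptron (cf. [18]).

**Theorem 4 ($\delta<2$ and $\sigma\to0$).** *Let Assumptions 1 and 2 hold with $\delta<2$. Then $\kappa_\star>0$ and*
$$-2\sigma^2\log P_e^{\min}\to\kappa_\star^2 .$$
*The value $\kappa_\star$ is attained at a unique $r_\star$, and $r_\star^2<P$. Precoders whose power $P_b$ stays in a fixed closed set not containing $r_\star^2$ have a strictly smaller exponent.*

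*Proof.* See Section VII-A.

At high signal-to-noise ratio, the back-off observed in [1] is therefore necessary for every precoder that attains the optimal exponent.

**Theorem 5 ($\delta=2$ and $\sigma\to0$).** *Under Assumptions 1 and 2 with $\delta=2$, for every $\mathcal E$,*
$$P_e^{\min}\sim\sigma\sqrt{\frac{2}{\pi P}}.$$

*Proof.* See Section VII-B.

### C. Comparison with the RLS precoder

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\mathcal E=P$, and set $\kappa_0^2=\max_r\{w(r)^2/\delta-r^2\}$. Take any $\rho>0$, and either $\lambda>0$, or $\lambda=0$ and $\delta>1$. The limiting RLS error probability satisfies*
$$P_e^{\rm RLS}\ge Q\Big(\sqrt{\kappa_0^2/\sigma^2+\sqrt P/\sigma}\Big).$$
*If $\delta>1$, it also satisfies $P_e^{\rm RLS}\ge Q(1/\sqrt{\delta-1})$. Moreover, $\kappa_0=0$ for $\delta\ge1$, and $\kappa_0<\kappa_\star$ for every $\delta<2$.*

*Proof.* Let $(\beta^\star,\tau^\star)$ be the saddle point in [1, Theorem 1], whose objective is
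$$\frac{\tau\beta\delta}2+\frac{\rho\beta}{2\tau}-\frac{\beta^2}4+\mathbb E\min_{|x|\le\sqrt P}\Big[\Big(\frac\beta{2\tau}+\lambda\Big)x^2-\beta Gx\Big].$$
Put $r^2=\delta(\tau^\star)^2-\rho$ and $t=\beta^\star/(2\delta\tau^\star)$. By [1, Corollary 3], $P_e^{\rm RLS}=Q(\mu/\sqrt{t^2r^2+\sigma^2})$ with $\mu=(1-t)\sqrt\rho$.

Stationarity in $\tau$ says that the inner minimizer has second moment $r^2$. Stationarity in $\beta$ then gives $\beta^\star/2=\delta\tau^\star-w(r)$. Hence
$$\mu^2=w(r)^2/\delta-(1-t)^2r^2\le\kappa_0^2+2tr^2 .$$
The first bound follows from $t^2r^2+\sigma^2\ge2tr\sigma$. The second follows from $w\le r$ and $\delta^{-1}-(1-t)^2\le t^2/(\delta-1)$.

The inequality $w\le r$ also gives $\kappa_0=0$ for $\delta\ge1$. If $\kappa_0>0$, then (3) is strict at $\kappa_0$ for the maximizing $r$, because $\mathbb E(\kappa_0-rG)_+^2<\kappa_0^2+r^2$. ∎

**Numerical illustration.** Take $\delta=1$ and $\mathcal E=P$, as in most experiments of [1]. Solving (3) gives $\kappa_\star^2\approx0.08P$ and $r_\star^2\approx0.54P$. So $-\log P_e^{\min}$ grows like $0.04P/\sigma^2$, whereas $-\log P_e^{\rm RLS}=O(\sqrt P/\sigma)$. At $\delta=2$, the minimum tends to zero while $P_e^{\rm RLS}\ge Q(1)\approx0.159$.

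## IV. Conclusion

For uncoded BPSK with sign detection over real Gaussian channels, the scalar problem (2) gives the least error probability under peak and average power limits. The remainder is at most of order $\mathcal R(\epsilon^\star)$ when $\epsilon^\star$ is small, and this order is attained just above load two. At high signal-to-noise ratio, the best precoder has twice the critical load of the RLS precoder, and below that load it must still back off from the peak power. We do not determine the minimum precisely when $\epsilon^\star$ is large.

## V. Proof of main results

### A. Three known results

**Fact 1 (Gordon [7]; see also [19]).** Let $\mathcal S\subset\mathbb R^n\times\mathbb R^m$ be compact, and let $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^n$ be independent standard Gaussian vectors. For every $t$,
$$\mathbb P\Big[\min_{(\mathbf x,\mathbf y)\in\mathcal S}\|\mathbf A\mathbf x-\mathbf y\|<t\Big]\le2\,\mathbb P\Big[\min_{(\mathbf x,\mathbf y)\in\mathcal S}\Big\{\Big\|\frac{\|\mathbf x\|}{\sqrt n}\mathbf g-\mathbf y\Big\|-\frac{\mathbf h^T\mathbf x}{\sqrt n}\Big\}\le t\Big].$$

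**Fact 2 (State evolution [20], [21]).** Let $\theta:\mathbb R\to\mathbb R$ and $F_j:\mathbb R^{j+1}\to\mathbb R$ be Lipschitz. Define centered Gaussian sequences $(G_j)$ and $(H_j)$ by
$$\mathbb EG_iG_j=\mathbb E\,\theta(H_i)\theta(H_j),\qquad \mathbb EH_{i+1}H_{j+1}=\delta\,\mathbb EF_iF_j .$$
Here $F_j$ is evaluated at $(G_0,\dots,G_j)$, and $H_0$ is standard and independent of the other $H_j$. Starting from $\mathbf v^{-1}=0$ and a standard Gaussian $\mathbf h^0$ independent of $\mathbf A$, iterate
$$\begin{aligned}\mathbf x^j&=\theta(\mathbf h^j),&\mathbf g^j&=\mathbf A\mathbf x^j-\mathbb E[\theta'(H_j)]\,\mathbf v^{j-1},\\ \mathbf v^j&=F_j(\mathbf g^0,\dots,\mathbf g^j),\qquad&\mathbf h^{j+1}&=\mathbf A^T\mathbf v^j-\delta\sum_{i\le j}\mathbb E[\partial_iF_j]\,\mathbf x^i.\end{aligned} \tag{4}$$
For fixed $j$, the joint empirical law of $(\mathbf g^0,\dots,\mathbf g^j)$ converges in probability, in Wasserstein-2 distance, to the law of $(G_0,\dots,G_j)$. The same holds for $\mathbf h^j$ and $H_j$.

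**Fact 3 (The main theorem of [11], with a two-step trial function).** Let $F$ be bounded and continuous, and let $\mathbf a_k\in\mathbb R^N$ be independent standard Gaussian vectors. Let $d\mathbf y$ be the uniform probability on the unit sphere. For $0<q<q_1<1$ and $0<\zeta<1$, put $\Delta=1-q_1+\zeta(q_1-q)$. With $G,G',G''$ independent,
$$\begin{aligned}\lim_{N\to\infty}\frac1N\mathbb E\log\int e^{\sum_{k\le\delta N}F(\mathbf a_k^T\mathbf y)}d\mathbf y\le{}&\frac\delta\zeta\,\mathbb E_G\log\mathbb E_{G'}\Big[\Big(\mathbb E_{G''}e^{F(\sqrt qG+\sqrt{q_1-q}\,G'+\sqrt{1-q_1}\,G'')}\Big)^{\zeta}\Big]\\&+\frac q{2\Delta}+\frac1{2\zeta}\log\frac\Delta{1-q_1}+\frac12\log(1-q_1).\end{aligned}$$

Fact 3 is used only for Theorem 3(ii).

### B. Relating the precoder to the scalar problem

Throughout this subsection, $\epsilon:=\epsilon^\star\le\epsilon_0$. Since $\Pi(0)=1/2$, the minimum in (2) is attained at some $r>0$. Dividing $\mathbf x,\sigma,\sqrt P,\sqrt{\mathcal E}$ by $r$, we assume $r=1$. We write $w,p,\theta$ for the quantities in (1) at $r=1$, and set $D=w^2/\delta$.

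For $\tau>0$, let $v(g)$ be the largest minimizer of $v\mapsto\ell(g+v)+v^2/\tau^2$, and let $T(g)=g+v(g)$.

**Lemma 1 (The optimal correction).** *If $\epsilon_0$ is small enough, there are $\tau,u>0$ with the following properties.*

1. *$\mathbb Ev(G)^2=D$, $\ \mathbb E\ell(T(G))=\epsilon$, and $-\mathbb E[Gv(G)]\le p/\delta$.*
2. *$0<v\le\tau$, $\ u\le\tau\le2u$, $\ Q(u)\le2\epsilon$, and $\sigma^2\le8\epsilon u^2$.*
3. *$T<-\sigma$ on $(-\infty,-u)$, $\ T>\sigma$ on $(-u,\infty)$, and*
$$Q(u)+\mathbb E[\ell(T(G));G>-u]\le\epsilon+4\epsilon Q(u). \tag{5}$$
4. *On $(-u,\infty)$, $T$ is smooth and convex, with $0<T'<1$. There is $g_*\in[0,1]$ such that $b:=T'(g_*)$ lies in $[c/u^2,1/2]$, and either $b=1/2$ or $\epsilon\ge c/u^3$.*

*Proof.* See Section VI-A.

The optimal correction thus abandons the users with $G<-u$. Note that $u\to\infty$ as $\epsilon_0\to0$. For a constant $K$ chosen below, set
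$$\eta=Ku\varphi(u)/b,\qquad\gamma_0=u\eta,\qquad\nu=K^2\eta/b .$$
All three tend to zero faster than any power of $1/u$.

We split the correction into a selection factor $\chi$ and a correction $f$ for the selected users:

- $\chi(g)=\min\{1,(g+u)_+/\nu\}$.
- For $g>-u$, $f(g)=v(g)$, except that $v$ is replaced by its chord on $I=[g_*-\eta,g_*+\eta]$.
- For $g\le-u$, $f(g)=\min\{y_0-g,\,3u\}$, where $y_0=\lim_{g\downarrow-u}T(g)$.

Then $f$ is nonincreasing and 1-Lipschitz, $0\le f\le3u$, and $f\ge v$ on $(-u,\infty)$. The cap $3u$ has no effect on $[-2u,\infty)$, because $y_0+u\le2u$.

Let $D_0=\mathbb E[\chi(G)^2f(G)^2]$. For jointly Gaussian $G,G'$ with correlation $1-\gamma$, let $\Psi(\gamma)=\frac12\mathbb E(f(G)-f(G'))^2$. Given a constant $C_0$, define
$$\Gamma(\gamma,\gamma')=\frac{\delta D}{pD_0}\Big[\Psi(\gamma)+C_0u^2\varphi(u)\sqrt{\gamma'}\Big].$$

**Lemma 2 (Energy and contraction).** *Given $C_0$, one can choose $K$ and then $\epsilon_0$, depending only on $C_0$, so that $p>0$ and*
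$$D_0+C_0u\gamma_0\varphi(u)\le D. \tag{6}$$
*Moreover, there is $\lambda_0<1$, depending on the parameters, such that for all $\gamma\in[0,1]$,*
$$\Gamma(\gamma,0)\le\lambda_0\gamma,\qquad\Gamma(\gamma,\gamma)\le\lambda_0\max(\gamma,\gamma_0). \tag{7}$$

*Proof.* See Section VI-B.

### C. Proof of Theorem 1

The function $\ell$ is $(1/\sigma)$-Lipschitz. Shrinking $U$ until it is feasible shows that, for $t\ge0$,
$$(\mathbb EU^2)^{1/2}\le w(r)/\sqrt\delta+t\quad\Longrightarrow\quad\mathbb E\ell(rG+U)\ge\Pi(r)-t/\sigma. \tag{8}$$
In particular, $\Pi$ is continuous.

Write $r=\|\mathbf x\|/\sqrt n$. Let $\mathcal S$ be the compact set of pairs $(\mathbf x,\mathbf y)$ with $\mathbf x$ in the box,
$$\|\mathbf y\|\le(2+\sqrt\delta)\sqrt{Pn},\qquad\frac1m\sum_k\ell(y_k)\le\Pi(r)-\zeta .$$
Since $\|\mathbf A\|\le2+\sqrt\delta$ w.p.a.1, it suffices to show that the right side of Fact 1 tends to zero for $t=1$.

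The empirical laws of $\mathbf g$ and $\mathbf h$ converge to $\mathcal N(0,1)$ in Wasserstein-2 distance. Coupling the entries of $\mathbf h$ with $G$ gives $\mathbf h^T\mathbf x/n\le w(r)+o_P(1)$, uniformly over the box. A pair with auxiliary cost at most $1$ therefore satisfies
$$\|\mathbf y-r\mathbf g\|/\sqrt m\le w(r)/\sqrt\delta+o_P(1).$$
Now couple the entries of $\mathbf g$ with $G$. The empirical law of $\mathbf y$ is then that of $rG+U$, with $(\mathbb EU^2)^{1/2}\le w(r)/\sqrt\delta+o_P(1)$ uniformly. By (8), w.p.a.1 no such pair lies in $\mathcal S$. ∎

### D. Proof of Theorem 2

**The precoder.** We use the normalization of Section V-B. For an integer $k$ chosen below, run (4) with the clipping function $\theta$ and with
$$F_j=\frac{Z_j}{\sqrt{\delta\,\mathbb EZ_j^2}},\qquad Z_j=\chi(G_{j\wedge k})\,f(G_j).$$
The selection of users is thus updated until step $k$ and frozen afterwards. All $G_j$ and $H_j$ have unit variance. Their correlations are nonnegative, by $Z_j\ge0$ and Lemma 3(a) of Section VIII. Put $\gamma_{i,j}=1-\mathbb EG_iG_j\in[0,1]$.

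**A recursion for the correlations.** Lemma 3(b), applied to $\chi^2$ and the $6u$-Lipschitz function $f^2$, gives
$$D_0\le\mathbb EZ_j^2\le D_0+Cu\varphi(u)\,\gamma_{j\wedge k,j}. \tag{9}$$
Consequently,
$$1-\mathbb EH_{i+1}H_{j+1}=1-\frac{\mathbb EZ_iZ_j}{\sqrt{\mathbb EZ_i^2\,\mathbb EZ_j^2}}\le\frac{\mathbb E(Z_i-Z_j)^2}{2D_0}.$$
Since $0\le\chi\le1$ and $0\le f\le3u$,
$$(Z_i-Z_j)^2\le(f(G_i)-f(G_j))^2+27u^2\,|\chi(G_{i\wedge k})-\chi(G_{j\wedge k})|.$$
Apply Lemma 3(b) to the last term. Apply Lemma 3(a) to $\theta$, for which $\mathbb E\theta'(G)^2=\delta D/p$ by (1). For a large absolute constant $C_0$, which we also take larger than the constant in (9), we obtain
$$\gamma_{i+1,j+1}\le\Gamma(\gamma_{i,j},\,\gamma_{i\wedge k,j\wedge k}). \tag{10}$$
Fix $K$ and $\epsilon_0$ by Lemma 2. They are absolute constants.

**Before and after freezing.** Choose $k_0$ with $\lambda_0^{k_0}\le\gamma_0$. For an integer $N$, let $k=k_0+N$ and $J=k+N$. By (7) and (10), $\gamma_{i,j}\le\max(\lambda_0^i,\gamma_0)$ for $i\le j\le k$. We claim that
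$$\gamma_{i,j}\le\gamma_0\quad\text{whenever }k_0\le i\le j\le i+N. \tag{11}$$
This is already known for $j\le k$, and we proceed by induction on $j$. If $j>k$, then $i>k_0$. The pairs $(i-1,j-1)$ and $((i-1)\wedge k,k)$ are therefore covered by the induction hypothesis. As $\Gamma$ is nondecreasing in both arguments, $\gamma_{i,j}\le\Gamma(\gamma_0,\gamma_0)\le\gamma_0$. This proves (11).

For $j\ge k$, (10) gives $\gamma_{j+1,j+2}\le\Gamma(\gamma_{j,j+1},0)\le\lambda_0\gamma_{j,j+1}$. Together with (6), (9) and (11), this yields
$$\gamma_{k,J}\le\gamma_0,\qquad\gamma_{J,J+1}\le\lambda_0^N,\qquad\mathbb EZ_J^2\le D. \tag{12}$$

**The error probability.** We transmit $\mathbf x^{J+1}$, scaled down if its power exceeds $\mathcal E$. Its power tends to $1\le\mathcal E$, so the scaling factor tends to one.

By (4), $\mathbf A\mathbf x^{J+1}=\mathbf g^{J+1}+w\mathbf v^J$. The empirical law of this vector converges to that of
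$$G_{J+1}+\sqrt{D/\mathbb EZ_J^2}\;Z_J,$$
which is at least $G_{J+1}+Z_J$ by (12). Hence
$$\lim_{n\to\infty} P_e\le\mathbb E\ell(G_J+Z_J)+\sqrt{2\lambda_0^N}/\sigma .$$
Choose $N$ so that the last term is at most $u\varphi(u)^2$.

Let $\psi=\ell\circ T$ on $(-u,\infty)$ and $\psi=\ell(y_0)$ elsewhere. It is nonincreasing. It is $(2/u)$-Lipschitz, since $|\ell'(T)|=2v/\tau^2\le2/u$ by the first-order condition for $v$. Also, $\ell(g+f(g))\le\psi(g)$ for $g\ge-2u$. Therefore
$$\mathbb E\ell(G_J+Z_J)\le Q(u-\nu)+Q(2u)+\mathbb E[\psi(G_J);G_k>-u].$$
By Lemma 3(b) and (12), the last term is at most $\mathbb E[\ell(T(G));G>-u]+C\gamma_0\varphi(u)/u$. Moreover, $Q(u-\nu)\le Q(u)+C\nu\varphi(u)$ and $Q(2u)\le C\varphi(u)^4$. Using (5), we conclude that
$$\lim_{n\to\infty} P_e\le\epsilon+4\epsilon Q(u)+Cu\varphi(u)^2/b^2. \tag{13}$$

It remains to bound the two remainder terms. The first is at most $8\epsilon^2$. If $b=1/2$, the second is at most $Cu^3Q(u)^2\le C\mathcal R(Q(u))\le C\mathcal R(\epsilon)$. Otherwise $\epsilon\ge c/u^3$, and it is at most $Cu^5\varphi(u)^2\le C\epsilon^2$.

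Both terms are also at most $Ce^{-u^2/2}$. In the original units, Lemma 1 gives $u^2\ge\sigma^2/(8\epsilon r^2)\ge\sigma^2/(8\epsilon\mathcal E)$. ∎

### E. Proof of Theorem 3

The symbols introduced here are local to this subsection. Write $u=u_\delta$ and $S=G_-^2/u^2$. The definition of $u$ gives
$$\mathbb E\min(S,1)=Q(u)+\frac1{\delta u^2},\qquad\frac1\delta=\frac12-Q(u)-u\varphi(u). \tag{14}$$

**Proof of (i).** Let $(r,U)$ be feasible in (2). Merging the noise with $rG$, we can write $\mathbb E\ell(rG+U)=\mathbb P[G'+V<0]$, where $V=U/\sqrt{r^2+\sigma^2}$ satisfies $\mathbb EV^2\le1/\delta$. Pointwise,
$$\mathbf 1_{\{G'+V<0\}}+V^2/u^2\ge\min\big(1,(G')_-^2/u^2\big).$$
By (14), $\epsilon^\star\ge Q(u)$.

Conversely, fix $0<u'<u$. The choice $U=r(G_-\mathbf 1_{\{G>-u'\}}+t)$ is feasible for small $r,t>0$, because $w(r)/r\to1$. As $\sigma\to0$, its cost has limit at most $Q(u')$.

**Proof of (ii): a variational lower bound.** The noise acts as one extra antenna. Indeed, $\operatorname{diag}(\mathbf s)(\mathbf H\mathbf x+\mathbf z)$ is the product of an $m\times(n+1)$ i.i.d. Gaussian matrix and the nonzero vector $(\mathbf x,\sigma\sqrt n)$. With $N=n+1$, every precoder therefore satisfies
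$$P_e\ge\mathbb E\min_{\|\mathbf y\|=1}\frac1m\sum_kL(\mathbf a_k^T\mathbf y),\qquad L(y)=\min(1,y_-/\kappa),$$
for every $\kappa>0$. The bounded difference between $m$ and $\delta N$ is immaterial.

Take $F=-\beta L$ with $\beta\ge1$. The cap of radius $1/\beta$ around a minimizer has measure at least $(3\beta)^{-N}$. On this cap, $\sum_kF(\mathbf a_k^T\mathbf y)$ differs from its maximum by at most $\sqrt m/\kappa$ times the norm of the matrix $(\mathbf a_k)$. That product has mean $O(N)$. So the left side of Fact 3 is at least
$$-\beta\delta\liminf_nP_e-\log(3\beta)-O(1),$$
where the $O(1)$ term does not depend on $\beta$.

Fix $t,\vartheta>0$ and $q=1-\gamma\in(0,1)$. In Fact 3, choose $q_1=1-t/\beta$ and $\zeta=\vartheta/\beta$. Divide by $\beta$ and let $\beta\to\infty$. By Laplace's method,
$$-\beta^{-1}\log\mathbb Ee^{-\beta L(y+\sqrt{t/\beta}\,G'')}\to\min_v\{L(y+v)+v^2/(2t)\}.$$
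As $\kappa\to0$, the right side tends to $M(y)=\min(1,y_-^2/(2t))$. Bounded convergence gives
$$P_e^{\min}\ge\mathbb E\Lambda(\sqrt qG)-\frac1\delta\Big[\frac q{2(t+\vartheta\gamma)}+d\Big], \tag{15}$$
where
$$\Lambda(y)=-\frac1\vartheta\log\mathbb Ee^{-\vartheta M(y+\sqrt\gamma G')},\qquad d=\frac{\log(1+a)}{2\vartheta},\qquad a=\frac{\vartheta\gamma}t .$$

**Choice of parameters.** For a large constant $K$, take
$$\gamma=u^2\varphi(u)/K^2,\qquad\vartheta=K^2/\sqrt{\varphi(u)},\qquad t+\vartheta\gamma=qu^2/2 .$$
As $\delta\downarrow2$, we have $u\to\infty$, $a\sim2\sqrt{\varphi(u)}$ and $d\sim\varphi(u)/K^2$. Below, $u$ is large in terms of $K$, and $C$ does not depend on $K$.

Define $\Lambda_0$ like $\Lambda$, with $y_-^2/(2t)$ in place of $M$. Since $e^{-\vartheta\Lambda}\le e^{-\vartheta}+e^{-\vartheta\Lambda_0}$,
$$\Lambda\ge\Lambda_0-\psi(\Lambda_0),\qquad\psi(s):=\vartheta^{-1}\log\big(1+e^{\vartheta(s-1)}\big). \tag{16}$$
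We estimate the two terms at $y=\sqrt qG$.

**The term $\Lambda_0$.** Put $x=y/\sqrt\gamma$ and $V=x+G'$, so that $e^{-\vartheta\Lambda_0}=\mathbb E_{G'}e^{-aV_-^2/2}$. Let $j(x)=\frac12\mathbb E_{G'}(G'-|x|)_+^2$, which is at most $e^{-x^2/2}$.

For $x\ge0$, the inequalities $-\log s\ge1-s$ and $1-e^{-s}\ge s-s^2/2$ give
$$\vartheta\Lambda_0\ge aj(x)-Ca^2e^{-x^2/4}.$$
For $x\le0$, a Gaussian integral gives $\mathbb E_{G'}e^{-aV^2/2}=e^{-\vartheta(S+d)}$. Hence
$$e^{-\vartheta(S+d)}\le e^{-\vartheta\Lambda_0}\le e^{-\vartheta(S+d)}+aj(x). \tag{17}$$
As $\vartheta(S+d)\le a(1+x^2)/2$ and $a\le1/4$, it follows that
$$\vartheta\Lambda_0\ge\vartheta(S+d)-aj(x)e^{a(1+x^2)/2}\ge\vartheta(S+d)-aj(x)-Ca^2e^{-x^2/4}.$$
The terms $\pm aj(x)$ cancel in expectation by symmetry, and $\mathbb Ee^{-x^2/4}\le C\sqrt\gamma$. Thus
$$\mathbb E\Lambda_0\ge\mathbb ES+\frac d2-\frac{Ca^2\sqrt\gamma}\vartheta\ge\mathbb ES+\frac d2-\frac{Cu\varphi(u)^2}{K^3}. \tag{18}$$

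**The term $\psi(\Lambda_0)$.** By (17) and the monotonicity of $\Lambda_0$, we have $\Lambda_0\le S+d$ for every value of $G$. The function $\psi$ is increasing, and $\psi(s)\le(s-1)_++\vartheta^{-1}e^{-\vartheta|s-1|}$. First,
$$\mathbb E(S+d-1)_+\le\mathbb E(S-1)_++dQ(u\sqrt{1-d})\le\mathbb E(S-1)_++2dQ(u).$$
Next, the density of $S$ at $s\ge1/4$ is at most $u\varphi(u)e^{u^2|s-1|/2}$. Since $\vartheta\ge u^2$ and $\vartheta d\le1$,
$$\vartheta^{-1}\mathbb Ee^{-\vartheta|S+d-1|}\le\frac{Cu\varphi(u)}{\vartheta^2}+Ce^{-3\vartheta/4}\le\frac{Cu\varphi(u)^2}{K^4}.$$

**Putting the estimates together.** Inserting these bounds, (16) and (18) into (15), and using (14), we find
$$P_e^{\min}\ge Q(u)+d\,\big(u\varphi(u)-Q(u)\big)-Cu\varphi(u)^2/K^3 .$$
The middle term is asymptotic to $u\varphi(u)^2/K^2$. Fix $K$ large and then $\delta_0$ close to $2$. The excess over $Q(u)$ is then at least $cu\varphi(u)^2\ge c\,\mathcal R(\epsilon_\delta)$. ∎

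## VI. Proof of Lemma 1 and Lemma 2

### A. Proof of Lemma 1

Write $y=T(g)$. The first- and second-order conditions for $v=v(g)$ are
$$v=\frac{\tau^2}{2\sigma}\varphi(y/\sigma),\qquad1+\frac{vy}{\sigma^2}\ge0. \tag{19}$$
So $v>0$, and comparison with $v=0$ gives $v\le\tau$. Adding the optimality inequalities at two points shows that $T$ is nondecreasing for every selection of minimizers. The minimizer is therefore unique outside a countable set.

**Item 1.** By dominated convergence, $\mathbb Ev(G)^2$ is continuous in $\tau$, and it tends to $0$ as $\tau\to0$. As $\tau\to\infty$, the minimal cost tends to zero, which forces $v(g)\to\infty$. By Fatou's lemma, we can choose $\tau$ with $\mathbb Ev(G)^2=D$. Every feasible $U$ then satisfies
$$\mathbb E\ell(G+U)+D/\tau^2\ge\mathbb E[\ell(G+U)+U^2/\tau^2]\ge\mathbb E\ell(T(G))+D/\tau^2 .$$
Hence $\mathbb E\ell(T(G))=\epsilon$.

At $r=1-t$, the correction $U=v(G)+tG$ also has cost $\epsilon$. Its energy is $D+2t\,\mathbb E[Gv(G)]+t^2$, while by (1) the budget is $D-2tp/\delta+o(t)$. If $-\mathbb E[Gv(G)]>p/\delta$, the constraint is slack for small $t>0$. Adding a small positive constant to $U$ would then beat $\epsilon$, a contradiction.

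**Items 2 and 3.** Let $x_0=T(0)/\sigma$. Monotonicity of $T$ gives $Q(x_0)\le2\epsilon$, so $x_0>1$. By (19) at $g=0$,
$$2\sigma^2/\tau^2=\varphi(x_0)/x_0\le2Q(x_0)\le4\epsilon. \tag{20}$$
For every $g$, (19) now gives $\varphi(y/\sigma)\le2\sigma/\tau<\varphi(1)$, that is, $|y|>\sigma$. Thus $T$ jumps across $[-\sigma,\sigma]$ at some point $-u$. We have $Q(u)\le2\epsilon$, because $\ell\ge1/2$ on the negative axis. We have $u\le\tau$, because $v\le\tau$.

For $g<-u$, (19) gives $v|y|\le\sigma^2$. Therefore
$$1-\ell(y)=Q(|y|/\sigma)\le\frac\sigma{|y|}\varphi(y/\sigma)=\frac{2\sigma^2v}{\tau^2|y|}\le\frac{2\sigma^2}{\tau^2}\le4\epsilon .$$
This proves (5).

Compare the minimizer with the correction $\sigma-g$, and let $g\uparrow-u$. This gives $1-4\epsilon\le Q(1)+(\sigma+u)^2/\tau^2$. For small $\epsilon_0$ we obtain $\sigma+u\ge0.9\tau$. With (20), this yields $\tau\le2u$ and $\sigma^2\le8\epsilon u^2$.

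**Item 4.** On $(-u,\infty)$, $T$ is the inverse of $y\mapsto y-\frac{\tau^2}{2\sigma}\varphi(y/\sigma)$. That map is increasing and concave for $y\ge\sigma$. So $T$ is smooth and convex, and
$$T'=\frac1{1+z},\qquad z=\frac{vy}{\sigma^2}=\frac{\tau^2}{2y^2}\,(y/\sigma)^3\varphi(y/\sigma).$$
At $g=0$ we have $z=x_0^2>1$. Let $g_*$ be the largest point of $[0,1]$ at which $T'\le1/2$.

If $b<1/2$, then $g_*=1$, and at that point $y>1$ and $z>1$. Since $x^3\varphi(x)\le C\min(1,x^{-4})$, we have $z\le Cu^2$, which gives $b\ge c/u^2$. We also have $1<z\le Cu^2\sigma^4\le C\epsilon^2u^6$, which gives $\epsilon\ge c/u^3$. ∎

### B. Proof of Lemma 2

Here $c$ and $C$ do not depend on $K$, and $u$ is large in terms of $K$.

**Slopes.** Let $\tilde T(g)=g+f(g)$, so that $\tilde T'=1-|f'|$. By convexity, $|v'|\ge1/2$ on $(-u,g_*]$ and $T'\ge b$ on $[g_*,\infty)$. The chord averages the slopes over $I$, so
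$$|f'|\ge\tfrac14\ \text{ on }[-2u,g_*+\eta],\qquad\tilde T'\ge b/2\ \text{ on }[g_*-\eta,\infty). \tag{21}$$
Also, $0\le f-v\le\eta$ on $I$, and $c\eta\le\mathbb P[G\in I]\le\eta$.

**The prefactor of $\Gamma$.** Set $a=\mathbb E|f'(G)|=-\mathbb E[Gf(G)]$. By (21), $1/9\le a\le1$. By item 1 of Lemma 1,
$$a\le p/\delta+3u\,\mathbb E[|G|;G<-u]+2\eta^2\le p/\delta+4u\varphi(u).$$
In particular, $p>0$. Next, $D\ge\mathbb E[G^2;-u<G<0]\ge1/4$, and
$$D_0\ge D-4u^2Q(u-\nu)\ge D-Cu\varphi(u).$$
It follows that
$$\frac{\delta D}{pD_0}\le\frac{1+Cu\varphi(u)}a. \tag{22}$$

**Proof of (6).** The chord adds at most $4u\eta^2$ to the energy. On $(-u,-u+\nu/2)$ we have $\chi^2\le1/4$ and $f=v\ge u/2$, so $\chi$ removes at least $cu^2\nu\varphi(u)$. Hence
$$D_0+C_0u\gamma_0\varphi(u)-D\le(4K^2+C_0K-cK^3)\,u^3\varphi(u)^2/b^2 .$$
This is negative for large $K$.

**Proof of (7).** By (21),
$$\mathbb Ef'(G)^2=a-\mathbb E\big[|f'(G)|\,\tilde T'(G)\big]\le a-cb\eta=a-cKu\varphi(u).$$
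By Lemma 3(a) and (22), $\Gamma(\gamma,0)\le(1+Cu\varphi(u))(1-cKu\varphi(u))\gamma$. The factor is below one for large $K$.

For the second inequality, let $G,G'$ have correlation $1-\gamma_0$, and let $\Delta$ denote the increment of a function between them. Since $f$ is nonincreasing and $\tilde T$ is nondecreasing,
$$(\Delta f)^2=-\Delta f\,\Delta G-|\Delta f|\,|\Delta\tilde T| .$$
The first term on the right has mean $2a\gamma_0$.

Put $\xi=\sqrt{\gamma_0}$ and consider the event
$$g_*-2\xi\le G\le g_*-\xi,\qquad g_*+\xi\le G'\le g_*+2\xi .$$
It has probability at least $c\xi$. Indeed, given such a value of $G$, the variable $G'$ has mean within $C\xi$ of $g_*$ and standard deviation of order $\xi$. On this event, (21) gives $|\Delta f|\ge\xi/4$ and $|\Delta\tilde T|\ge b\xi/2$. Thus $\Psi(\gamma_0)\le\gamma_0(a-cb\xi)$.

Since $u^2\varphi(u)/\xi=b\xi/K$, we obtain
$$\frac{\Gamma(\gamma_0,\gamma_0)}{\gamma_0}\le\big(1+Cu\varphi(u)\big)\Big(1-cb\xi+\frac{9C_0b\xi}K\Big).$$
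This is below one for large $K$, because $b\xi=u\sqrt{Kb\varphi(u)}$ dominates $u\varphi(u)$. Finally, $\gamma\mapsto\Gamma(\gamma,\gamma)$ is nondecreasing and concave, and it vanishes at zero. This proves (7). ∎

## VII. Proof of the results for the limiting cases

By Theorems 1 and 2, $P_e^{\min}\sim\epsilon^\star$ whenever $\epsilon^\star\to0$. It therefore suffices to study (2).

### A. Proof of Theorem 4

Since $\delta\,\mathbb EG_-^2<1$ and $w(r)/r\to1$, we have $\kappa_\star>0$.

The $L^2$ norm of $(\kappa-rG)_+$ is convex in $r$, and $w$ is strictly concave. If two values of $r$ satisfied (3) at $\kappa_\star$, their midpoint would satisfy it strictly, contradicting maximality. So $r_\star$ is unique.

The derivative in $r$ of the left side of (3) minus the right side is $2r\big(\delta\,\mathbb P[G<\kappa/r]-p(r)\big)$. It is positive at $r=\sqrt P$, so lowering $r$ from there would create slack. Hence $r_\star<\sqrt P$.

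The choice $U=(\kappa_\star-r_\star G)_+$ gives $\epsilon^\star\le Q(\kappa_\star/\sigma)$.

Conversely, suppose that (3) fails for some $\kappa>0$ at every point of a compact set $\mathcal K$. For $r\in\mathcal K$ and feasible $U$, put $Y=rG+U$. By the Cauchy–Schwarz inequality,
$$\frac{w(r)^2}\delta\ge\mathbb E[(\kappa-rG)_+^2;Y>\kappa]\ge\mathbb E(\kappa-rG)_+^2-\sqrt{\mathbb E(\kappa-rG)^4\;\mathbb P[Y\le\kappa]} .$$
Thus $\mathbb P[Y\le\kappa]\ge c'$, and $\Pi(r)\ge c'Q(\kappa/\sigma)$ on $\mathcal K$, where $c'>0$ does not depend on $\sigma$.

Taking $\mathcal K=[0,\sqrt{\mathcal E}]$ and $\kappa\downarrow\kappa_\star$ gives the exponent. If $r_\star\notin\mathcal K$, compactness allows some $\kappa<\kappa_\star$, and Theorem 1 gives the last claim. ∎

### B. Proof of Theorem 5

By scaling, take $P=1$. Let $L=\log(1/\sigma)$ and $\zeta(r)=1-w(r)^2/r^2$. The function $\zeta$ is positive and continuous on $(0,1]$. A direct computation gives
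$$\zeta(r)=\frac{\mathbb E(|G|-\alpha)_+^2-4Q(\alpha)^2}{\mathbb E\min(G^2,\alpha^2)} .$$
As $r\to0$ we have $\alpha\sim1/r$, and so $\log\zeta(r)\sim-1/(2r^2)$. With $V=U/r$, the constraint in (2) reads $\mathbb EV^2\le(1-\zeta(r))/2$. Fix a small $t>0$.

**Upper bound.** Choose
$$r^{-2}=2(1+t)L,\qquad k=2(1+t)L\sigma,\qquad Q(u)=(1+2t)\sqrt{2/\pi}\,\sigma,$$
and let $V=(k-G)_+\mathbf 1_{\{G>-u\}}$. Since $u^2\sim2L$,
$$\mathbb EV^2\le\tfrac12+\sqrt{2/\pi}\,k+k^2-u^2Q(u)=\tfrac12-(2t+o(1))\sqrt{2/\pi}\,L\sigma .$$
This is feasible because $\zeta(r)=o(\sigma)$. Its cost is at most $Q(u)+Q(\sqrt{2(1+t)L})=Q(u)+o(\sigma)$.

**Lower bound.** Take any feasible pair whose cost is $\epsilon\le\sigma$. Put $Y=G+V$ and $k=(\sigma/r)\sqrt{2(1-t)L}$. Markov's inequality gives
$$\mathbb P[Y<k]\to0,\qquad\mathbb P[Y<-k]\le(1+o(1))\epsilon .$$
Checking the three ranges of $Y$ separately shows that
$$V^2\ge G_-^2+2kG_--4kG_-\mathbf 1_{\{Y<k\}}-G_-^2\mathbf 1_{\{Y<-k\}} .$$
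Among events of a given probability, the integral of $G_-^2$ is largest on a lower tail of $G$. Taking expectations therefore gives
$$\zeta(r)/2+\big(\sqrt{2/\pi}-o(1)\big)k\le(2+o(1))\,\epsilon\log(1/\epsilon). \tag{23}$$
In particular, $\zeta(r)\le C\sigma L$. This forces $r^{-2}\ge(2-o(1))L$, and hence $k\ge(2\sqrt{1-t}-o(1))L\sigma$. Substituting into (23) gives $\epsilon\ge(\sqrt{2(1-t)/\pi}-o(1))\sigma$. Letting $t\to0$ in both bounds completes the proof. ∎

## VIII. A technical lemma

**Lemma 3.** *Let $G,G'$ be jointly Gaussian and standard, with correlation $1-\gamma\in[0,1]$.*

*(a) For Lipschitz $f$, we have $\mathbb Ef(G)f(G')\ge0$. The quantity $\frac12\mathbb E(f(G)-f(G'))^2$ is nondecreasing and concave in $\gamma$, and it is at most $\gamma\,\mathbb Ef'(G)^2$.*

*(b) Let $u\ge1$ and $0\le\nu\le1/u$. Let $\omega$ be nondecreasing, equal to $0$ below $-u$ and to $1$ above $-u+\nu$. Let $\psi$ be nonincreasing and $L$-Lipschitz. Then*
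$$\mathbb E|\omega(G)-\omega(G')|\le C\sqrt\gamma\,\varphi(u),\qquad0\le\mathbb E[\omega(G')\psi(G)]-\mathbb E[\omega(G)\psi(G)]\le CL\gamma\,\varphi(u).$$

*Proof.* For (a), let $a_j$ be the orthonormal Hermite coefficients of $f$. All claims follow from
$$\mathbb Ef(G)f(G')=\sum_ja_j^2(1-\gamma)^j,\qquad\mathbb Ef'(G)^2=\sum_jja_j^2 .$$

For (b), $\omega$ is almost everywhere a mixture of indicators $\mathbf 1_{\{g>-s\}}$ with $u-\nu\le s\le u$. For these values, $\varphi(s)\le e\,\varphi(u)$. It suffices to treat one indicator.

Differentiating the bivariate normal distribution function in the correlation gives
$$\mathbb P[G\le-s<G']=\int_{1-\gamma}^1\frac{e^{-s^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt\le C\sqrt\gamma\,\varphi(s),$$
which is the first bound.

By exchangeability, the difference in the second bound equals $\mathbb E[\psi(G)-\psi(G');G\le-s<G']$. This is nonnegative, and it is at most
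$$L\,\mathbb E[G'-G;G\le-s<G']=L\,\mathbb E[G'-G;G'>-s]=L\gamma\varphi(s).\qquad∎$$
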